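\documentclass{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[margin=1.0in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\slack}{\operatorname{sl}}

\begin{document}

\title{Tail diameter bounds for polyhedra beyond Larman's bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gallagher and Kim proved that a $d$-dimensional polyhedron with $n\ge 2^{32d/\varepsilon^2}$ facets has diameter at most $n^{1+\varepsilon}$. The best known threshold, $2^{(d-3)/\varepsilon}$, comes from Larman's 1970 bound $2^{d-3}n$. We prove that there is an absolute constant $\lambda<2$ such that the diameter is always at most $\lambda^d n$. Hence the tail-almost-linear bound holds as soon as $n\ge\lambda^{d/\varepsilon}$. The same bounds hold for normal simplicial complexes and connected layer families.
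\end{abstract}

\section{Introduction}

Let $\Delta_u(d,n)$ be the largest diameter of the graph of a pointed $d$-dimensional polyhedron with $n$ facets, and let $\Delta_b(d,n)$ be the corresponding maximum for polytopes. The Hirsch bound $n-d$ fails for both (see~\cite{KW,Santos}), and the Polynomial Hirsch Conjecture asks for a bound polynomial in $d$ and $n$. A \emph{tail bound} is one that holds once $n$ exceeds a threshold depending on $d$. The main theorem of Gallagher and Kim~\cite{GK} is the tail bound $\Delta_u(d,n)\le n^{1+\varepsilon}$ for $n\ge 2^{32d/\varepsilon^2}$.

Our main result, Theorem~\ref{thm:main}, gives an absolute constant $\lambda<2$ such that
\[
\Delta_u(d,n)\le\lambda^d n\quad\text{for all } n\ge d,
\qquad\text{and so}\qquad
\Delta_u(d,n)\le n^{1+\varepsilon}\quad\text{for } n\ge\lambda^{d/\varepsilon}.
\]
For large $d$, this lowers the threshold given by Larman's bound by a factor $2^{\Omega(d/\varepsilon)}$. To our knowledge, it is the first reduction of the base $2$ in that bound. The proof is by contradiction, and we do not obtain a numerical value for $\lambda$.

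Larman's argument loses a factor of $2$ in each dimension. We show that two consecutive losses cannot both be nearly attained. The classical argument follows one facet at a time, whereas we follow a large group of facets at once. If this gains nothing, then the intersections among a large set of facets must locally form an almost bipartite graph. A second factor of $2$ requires many triangles in that graph.

Section~\ref{sec:previous} recalls earlier bounds. Section~\ref{sec:systems} encodes two dimensions of the recursion as a system of intervals, and Section~\ref{sec:greedy} restates the Barnette--Larman argument in that language. Section~\ref{sec:groups} shows that following a group costs no more than following one facet. Section~\ref{sec:extremal} rules out nearly extremal systems. The diameter bounds are deduced in Section~\ref{sec:tail}, and Section~\ref{sec:remarks} contains some remarks.

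\section{Previous bounds}\label{sec:previous}

Larman~\cite{Larman} proved $\Delta_b(d,n)\le 2^{d-3}n$ for $d\ge3$, and Barnette~\cite{Barnette} improved this by a constant factor. Labb\'e, Manneville, and Santos~\cite{LMS} extended Larman's argument to normal simplicial complexes, for which Benedetti and Menara~\cite{BM} recently obtained $2^{d-2}(n-d)$. In all of these bounds the base of the exponential is $2$.

The quasipolynomial bound of Kalai and Kleitman~\cite{KK} has been refined by, among others, Todd~\cite{Todd}, Sukegawa~\cite{Sukegawa}, and Liu, Ge, and Ye~\cite{LGY}. The tail bounds of~\cite{GK} come from the same recurrence. Mizuno and Sukegawa~\cite{MS} simplified their proofs, and observed that Larman's bound already gives $n^{1+\varepsilon}$ for $n\ge 2^{(d-3)/\varepsilon}$. This is recorded in~\cite{LGY} as the best known threshold for an almost-linear bound.

We work in the abstraction of Eisenbrand, H\"ahnle, Razborov, and Rothvo\ss~\cite{EHRR}. A $d$-dimensional \emph{connected layer family} is a sequence of pairwise disjoint nonempty families of $d$-sets of symbols, called layers, with the following property: for each set $S$, the layers in which $S$ is \emph{active} (contained in some member) are consecutive. Let $h_d$ be the least constant such that every such family using $n$ symbols has at most $h_dn$ layers. Then $h_1=1$, and $h_d\le 2^{d-1}$ by~\cite{EHRR}.

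The maximum $\Delta_u(d,n)$ is attained by a simple polyhedron (see~\cite{KW}). Label its vertices by their $d$ facets, and sort them by distance from one vertex. Since each face has a connected graph, this gives a connected layer family. Thus, as in~\cite{EHRR},
\begin{equation}\label{eq:clf}
\Delta_b(d,n)\le\Delta_u(d,n)\le h_dn.
\end{equation}
For the same reason, $h_dn$ bounds the dual diameter of a pure normal $(d-1)$-dimensional complex with $n$ vertices.

\section{Interval systems for connected layer families}\label{sec:systems}

An \emph{interval system} consists of a finite atomless measure $|\cdot|$ on $\mathbb R$, a finite set of symbols $x$ with compact intervals $I(x)$, and a compact interval $I(xy)\subseteq I(x)\cap I(y)$ for \emph{every} unordered pair with $I(x)\cap I(y)\ne\emptyset$. These pairs are called \emph{edges}. They include a loop $xx$, which counts once among the edges at $x$. We require that all endpoints be distinct, that each endpoint have a null neighborhood, and that the following hold.
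\begin{itemize}
\item[(A1)] Up to null sets, the intervals $I(x)$ cover $\mathbb R$, and for each $x$ the intervals $I(xz)$ cover $I(x)$.
\item[(A2)] For each interval $J\subseteq I(xy)$, at least $2|J|$ symbols $z$ satisfy $|I(xz)\cap I(yz)\cap J|>0$.
\end{itemize}
The \emph{length} of the system is $|\mathbb R|$. Cardinalities are denoted by $\#$.

\begin{lemma}\label{lem:encode}
For $d\ge3$, a $d$-dimensional connected layer family with $\ell$ layers and $n$ symbols gives an interval system with $n$ symbols and length $\ell/(2h_{d-2})$.
\end{lemma}
\begin{proof}
Represent layer $i$ by $[2i,2i+1]$, with uniform measure of mass $1/(2h_{d-2})$. A symbol or pair that is active in layers $i,\dots,j$ receives an interval with endpoints in $(2i-1,2i)$ and $(2j+1,2j+2)$. Choose the endpoints to be distinct and to respect the required inclusions. Give each remaining edge, including each loop, a short null interval away from the layers. Then (A1) holds.

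Suppose $J\subseteq I(xy)$ meets $k\ge1$ layers in positive measure. In these layers, take the members containing $x$ and $y$, and delete $x$ and $y$ from them. The result is a $(d-2)$-dimensional connected layer family with $k$ layers. It uses at least $k/h_{d-2}\ge 2|J|$ symbols, and each of them satisfies the condition in (A2).
\end{proof}

A \emph{time} is a real number $\tau$ that is not an endpoint, and we put $\bar\tau=|(-\infty,\tau]|$. A symbol or edge is \emph{born} at its left endpoint, \emph{dies} at its right endpoint, and is \emph{alive} in between. A time \emph{just before} or \emph{just after} an endpoint is so close to it that the interval between them is null and contains no other endpoint or previously chosen time.

Two operations preserve the axioms. \emph{Reflection} reverses the real line. \emph{Cloning} replaces every symbol by $M$ copies, lets edges between copies inherit their intervals, perturbs the endpoints within null neighborhoods, and multiplies the measure by $M$.

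\section{The Barnette--Larman argument}\label{sec:greedy}

The first lemma is the classical greedy decomposition, as used in~\cite{EHRR}, written in terms of a potential. Consider a family of intervals of the system that lie in an interval $U$ and cover it up to a null set. Suppose that every interval $J$ contained in a member meets at least $|J|/\kappa$ members. Let $\beta(\tau)$ and $\alpha(\tau)$ count the births and deaths of members before $\tau$, and put
\[
w=\beta-\alpha,\qquad D(\tau)=\kappa\bigl(\alpha(\tau)+\beta(\tau)\bigr)-\bar\tau.
\]
The \emph{successor} of a time $s\in U$ is a time just after the last death among the members alive at $s$. If none is alive, it is a time just after the next birth, when there is one.

\begin{lemma}\label{lem:greedy}
Let $s\le t$ be times in $U$.
\begin{itemize}
\item[(a)] If $t$ is the successor of $s$, then no member is alive at both times, $|[s,t]|\le\kappa(\beta(t)-\alpha(s))$, and $D(t)-D(s)\ge\kappa(\alpha(t)-\beta(s))\ge0$.
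\item[(b)] There is a time $u\in[s,t]$ with $D(u)\ge D(s)$ such that $u=t$ or $[u,t]$ lies in a member.
\item[(c)] $D(t)\ge D(s)-\kappa\min\{w(s),w(t)\}$.
\end{itemize}
\end{lemma}
\begin{proof}
Exactly $\beta(t)-\alpha(s)$ members meet $[s,t]$. In (a), this interval is null or lies in a member up to a null set, and the inequalities follow. For (b), take successors of $s$ for as long as they exist and do not pass $t$. Let $u$ be the last time reached. Either a member contains $[u,t]$, or $D$ is constant on $[u,t]$ and we replace $u$ by $t$. The calculation in (a) now gives $D(t)-D(u)\ge\kappa(\alpha(t)-\beta(u))\ge-\kappa w(t)$. This is half of (c). Reflection replaces $D$ by a constant minus $D$, and gives the other half.
\end{proof}

By (A2), the lemma applies to the edges at a symbol $x$, with $U=I(x)$ and $\kappa=\frac12$. Part (c) then shows that an interval $J\subseteq I(x)$ meets at least $|J|$ edges at $x$, and hence at least $|J|$ symbols. So the lemma also applies to the symbols, with $U=\mathbb R$ and $\kappa=1$. In particular, the length is at most $2n$.

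\emph{From now on, $\alpha,\beta,w,D$ refer to the symbols.} We write $w_x(\tau)$ for the number of edges at $x$ alive at $\tau$. The next lemma says that, when the bound for the edges at a symbol is nearly attained, most of them are long compared with the number of nearby edges from any small set.

\begin{lemma}\label{lem:trim}
Let $K\subseteq I(v)$ be an interval between two times that meets exactly $|K|+s$ edges at $v$. Call $p$ of these edges bad, and let $0<\theta<\frac12$. With at most $4\theta|K|+4s+6p/\theta$ exceptions, each edge $vz$ meeting $K$ has the property that $J=I(vz)\cap K$ meets fewer than $|J|$ bad edges.
\end{lemma}
\begin{proof}
Divide $K$ into pieces $J_1,J_2,\dots$ by taking successors of its left end, truncating the last piece. An edge at $v$ meets at most two pieces. If $N_i$ edges meet $J_i$, then $N_i\ge2|J_i|$ and $\sum_i(N_i-2|J_i|)\le2s$.

Remove measure $\theta|J_i|$ from each end of $J_i$. The remaining interval $J_i'$ meets at least $2(1-2\theta)|J_i|$ edges. Hence all but at most $2(|K|+s)-2(1-2\theta)|K|=2s+4\theta|K|$ edges meet both $J'_i$ and $J'_{i+1}$ for some $i$. For such an edge, $J\subseteq J_i\cup J_{i+1}$ and $|J|\ge\theta|J_i\cup J_{i+1}|$.

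This edge has the required property unless at least $\theta|J_i\cup J_{i+1}|$ bad edges meet $J_i\cup J_{i+1}$. A bad edge meets at most three of these unions. So the indices $i$ for which this happens satisfy $\sum|J_i|\le3p/\theta$, and therefore $\sum N_i\le 6p/\theta+2s$.
\end{proof}

\section{Following a group of symbols}\label{sec:groups}

For symbols $x,z$ alive at $\tau$, let $q_{xz}(\tau)$ be $0$, $\frac12$, or $1$ according as the edge $xz$ is unborn, alive, or dead. For times $\tau\in I(x)$, define
\[
\xi_x(\tau)=\alpha(\tau)+\sum_{z\text{ alive at }\tau}q_{xz}(\tau)-\bar\tau,
\qquad
P_x(\tau)=\max_{\sigma\le\tau}\xi_x(\sigma).
\]
The function $\xi_x(\tau)+\bar\tau$ increases by $\frac12$ at each endpoint of an edge at $x$, and is otherwise constant. So, up to a constant, $\xi_x$ is the potential of Lemma~\ref{lem:greedy} for the edges at $x$. Part (c) of that lemma gives $P_x\le\xi_x+w_x/2$, and hence
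\begin{equation}\label{eq:range}
\alpha(\tau)-\bar\tau\le\xi_x(\tau)\le P_x(\tau)\le\beta(\tau)-\bar\tau.
\end{equation}
It also shows that $\xi_x$ is smallest just after the birth of $x$, where it equals $\alpha(\tau)-\bar\tau$, and largest just before the death of $x$, where it equals $\beta(\tau)-\bar\tau$. The difference of these two values is the \emph{slack}
\[
\slack(x)=\#\{\text{edges at }x\}-|I(x)|\ge0.
\]

Let $X$ and $Y$ be disjoint sets of $b$ symbols each, all alive at $\tau$. For $x\in X$ and $y\in Y$, put
\begin{align*}
g_x&=\#\{z\notin Y\text{ alive at }\tau:\ xz\text{ dies after }\tau\},\\
g_y&=\#\{z\notin X\text{ alive at }\tau:\ yz\text{ is born before }\tau\}.
\end{align*}
In the following difference the terms $q_{xy}$ with $x\in X$ and $y\in Y$ cancel, so
\begin{equation}\label{eq:count}
\sum_{x\in X}\xi_x(\tau)-\sum_{y\in Y}\xi_y(\tau)\le b\bigl(w(\tau)-b\bigr)-\frac12\sum_{v\in X\cup Y}g_v.
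\end{equation}
Moreover, if $x\in X$, $y\in Y$, $u\le\tau\le u'$, and $[u,u']\subseteq I(xy)$ up to a null set, then
\begin{equation}\label{eq:cross}
2|[u,u']|\le\#\{\text{edges at $x$ dying in }(u,\tau)\}+\#\{\text{edges at $y$ born in }(\tau,u')\}+g_x+g_y.
\end{equation}
Indeed, let $z$ be a symbol given by (A2). If neither of the first two terms counts $z$, then $xz$ dies after $\tau$ and $yz$ is born before $\tau$. Thus $z$ is alive at $\tau$, and $g_x$ or $g_y$ counts it because $X\cap Y=\emptyset$.

The next lemma transfers~\eqref{eq:count} to the monotone functions $P_x$. The point is that a large value of $P_x-\xi_x$ forces many long edges from $x$ to $Y$, and these force a later increase of the functions $\xi_y$.

\begin{lemma}\label{lem:switch}
Suppose that at a time $\tau'\ge\tau$ all of $Y$ and at most $j$ members of $X$ are alive. Put
\[
e_x=2\bigl(P_x(\tau)-\xi_x(\tau)\bigr)-g_x,\qquad
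r_y=2\bigl(P_y(\tau')-\xi_y(\tau)\bigr)+g_y+j,\qquad
\Gamma=\sum_{y\in Y}r_y-\sum_{x\in X}e_x.
\]
Then
\begin{equation}\label{eq:switch}
\sum_{y\in Y}P_y(\tau')-\sum_{x\in X}P_x(\tau)\ge-b\bigl(w(\tau)-b\bigr)-\frac{bj}2+\frac\Gamma2,
\end{equation}
and for every $\zeta\ge0$,
\begin{equation}\label{eq:gamma}
\Gamma\ge\sum_{y\in Y}\min\{r_y,\zeta\}-\sum_{x:\ 0<e_x\le\zeta}e_x.
\end{equation}
In particular, $\Gamma\ge0$.
\end{lemma}
\begin{proof}
Inequality~\eqref{eq:switch} is a rearrangement of~\eqref{eq:count}. For~\eqref{eq:gamma}, consider $x$ with $e_x>\zeta$. By Lemma~\ref{lem:greedy}(b), there is a time $u_x<\tau$ with $\xi_x(u_x)=P_x(\tau)$ such that $[u_x,\tau]$ lies in an edge at $x$. Let $m_x$ be the number of endpoints of edges at $x$ in $[u_x,\tau]$. Then
\begin{equation}\label{eq:ux}
2|[u_x,\tau]|=m_x+e_x+g_x.
\end{equation}
By (A2), at least this many edges at $x$ meet $[u_x,\tau]$. At least $e_x+g_x$ of them contain it, and at least $e_x$ of those join $x$ to $Y$. Mark these last edges.

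Suppose that $y\in Y$ lies on $k_y\ge1$ marked edges, and let $xy$ be the last of them to die. Let $u'$ be a time just after its death, or $\tau'$ if that is earlier. At least $k_y-j$ edges at $y$ die in $(\tau,u')$. If $p$ edges at $y$ are born there, then~\eqref{eq:cross} and~\eqref{eq:ux} give $2|[\tau,u']|\le p+g_y-e_x$. Therefore
\[
2\bigl(\xi_y(u')-\xi_y(\tau)\bigr)\ge k_y-j+p-2|[\tau,u']|\ge k_y-j-g_y+e_x,
\]
so $r_y\ge k_y+\zeta$. Counting the marked edges gives $\sum_{e_x>\zeta}e_x\le\sum_y\max\{r_y-\zeta,0\}$, which implies~\eqref{eq:gamma}. Since $r_y\ge0$, taking $\zeta=0$ gives $\Gamma\ge0$.
\end{proof}

Now fix a group size $a\ge1$, and consider times with $w(\tau)\ge a$. Among the symbols alive at $\tau$, let $E_\tau$ be the $a$ that were born first, and let $F_\tau$ be the $a$ that die last. Put
\[
X_\tau=E_\tau\setminus F_\tau,\qquad Y_\tau=F_\tau\setminus E_\tau,\qquad
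\Phi_a(\tau)=\alpha(\tau)+\frac1a\sum_{x\in E_\tau}P_x(\tau).
\]
Let $\Phi^*_a$ be the same function for the reflected system, read in the original coordinates. Reflection exchanges $E_\tau$ with $F_\tau$, and $X_\tau$ with $Y_\tau$.

A \emph{step} is an interval $[\tau,\tau']$ such that exactly $a$ symbols are alive at both ends. These symbols form $F_\tau=E_{\tau'}$. Let $\tau^+$ be a time just before the first death in $F_\tau$, and let $\tau^-$ be a time just after the last birth in $E_\tau$. Then $[\tau^-,\tau]$ and $[\tau,\tau^+]$ are steps.

If $\nu$ symbols live entirely inside a step $[\tau,\tau']$, then $\alpha(\tau')=\alpha(\tau)+w(\tau)-a+\nu$. Apply Lemma~\ref{lem:switch} to $X_\tau$ and $Y_\tau$ with $j=0$, and use the monotonicity of $P_x$ for $x\in E_\tau\cap F_\tau$. With $b=\#X_\tau\le\min\{a,w(\tau)-a\}$, we obtain
\begin{equation}\label{eq:step}
a\bigl(\Phi_a(\tau')-\Phi_a(\tau)\bigr)\ge a\nu+(a-b)\bigl(w(\tau)-a-b\bigr)+\frac\Gamma2.
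\end{equation}
All three terms on the right are nonnegative.

\begin{lemma}\label{lem:sandwich}
Suppose that $a<w\le Ca$ on $[s,t]$, and that $w(s),w(t)\le a+j$. Then for all times $\tau\in[s,t]$,
\[
\Phi_a(s)-Cj\le\Phi_a(\tau)\le\Phi_a(t)+(C+2)j.
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:range}, the averages of $P_x(s)$ over any two $a$-sets of symbols alive at $s$ differ by at most $Cj$. The same holds at $t$.

Replace $\tau$ by $\tau^-$ until all of $E_\tau$ is alive at $s$. This terminates because $w>a$, and it does not increase $\Phi_a(\tau)$. The lower bound now follows from the monotonicity of $\alpha$ and $P_x$.

Similarly, replace $\tau$ by $\tau^+$ until all of $F_\tau$ is alive at $t$. Then at most $j$ members of $X_\tau$ are alive at $t$, and $\alpha(t)\ge\beta(\tau)-a-j$. By~\eqref{eq:switch},
\[
\alpha(t)+\frac1a\sum_{x\in F_\tau}P_x(t)\ge\Phi_a(\tau)-\frac{3j}2,
\]
which gives the upper bound.
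\end{proof}

\begin{lemma}\label{lem:compare}
Let $D_0$ be the average of $D$ just after the births of the members of $E_\tau$, and let $D_1$ be its average just before their deaths. Then $D_0-\frac{a+1}2\le\Phi_a(\tau)\le D_1-\frac{a-1}2$.
\end{lemma}
\begin{proof}
If $x$ is the $i$th member of $E_\tau$ to be born, then just after its birth $\xi_x=D-\beta\ge D-\alpha(\tau)-i$. If $x$ is the $i$th to die, then just before its death $\xi_x=D-\alpha\le D-\alpha(\tau)-i+1$. The number $P_x(\tau)$ lies between these two values of $\xi_x$. Now average over $x$.
\end{proof}

\section{An upper bound for interval systems}\label{sec:extremal}

Throughout this section we assume, for a contradiction, that there is a sequence of nonempty interval systems with $n$ symbols and length $(2-o(1))n$. The notation $O,o,\Omega$ refers to this sequence, and we pass to subsequences freely.

In each system, take successors starting from a time before all births. Extend the resulting times arbitrarily to an increasing sequence $(t_i)_{i\in\mathbb Z}$ of \emph{cuts}. The intervals $[t_{i-1},t_i]$ are \emph{blocks}. No symbol is alive at two cuts.

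\begin{lemma}\label{lem:window}
After cloning, and keeping the same cuts, there are $L,W\to\infty$ and a window of $4L+1$ consecutive blocks with the following properties.
\begin{itemize}
\item[(a)] Each block of the window meets at most $2W$ symbols and has measure at most $2W$.
\item[(b)] The values of $D$ at the cuts of the window agree up to $o(W)$. On the whole window, $D$ varies by $O(W)$.
\item[(c)] At one end of the central block, $w\ge W/3$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $N_i$ symbols meet block $i$, and let $\epsilon_i=D(t_i)-D(t_{i-1})\ge0$. Then $\sum N_i\ge n$ and $\sum\epsilon_i=o(n)$. Choose $L\to\infty$ with $L^2\sum\epsilon_i=o(n)$.

Call $i$ dominant if $N_i>0$ and $N_j\le2N_i$ for $i-2L\le j\le i+2L$. From any $j$ with $N_j>0$ we reach a dominant index $i$ by moves of length at most $2L$, each of which more than doubles $N$. If there are $k$ moves, then $N_j\le2^{-k}N_i$. Thus the indices leading to $i$ have total weight at most $\sum_{k\ge0}(4kL+1)2^{-k}N_i=O(L)N_i$. So the dominant indices have total weight $\Omega(n/L)$, and one of them satisfies $\sum_{j=i-2L}^{i+2L}\epsilon_j=o(N_i)$.

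Center the window there and put $W=N_i$. Lemma~\ref{lem:greedy}(a) gives (a) and (b). It also gives $W\le w(t_{i-1})+w(t_i)+\epsilon_i$, and hence (c). Cloning multiplies all of these quantities by the same factor, so we can arrange that $W\to\infty$.
\end{proof}

All times considered below lie within $L+5$ blocks of the center. In particular, $w\le2W$ at these times, and each symbol alive lies on at most $4W$ edges.

\begin{lemma}\label{lem:tight}
There are a group size $a$ and a time $\tau$ such that $w(\tau)-a=\Omega(W)$ and $w(\tau)\le2a$, and such that both $\Phi_a$ and $\Phi_a^*$ change by $o(W)$, uniformly, across every step with an end in $[\tau^-,\tau^+]$.
\end{lemma}
\begin{proof}
The union of these steps is an interval $R$ containing $\tau$, on which $w\ge a$. A step contains at most one cut, so $R$ lies within two blocks of the block of $\tau$. We choose $a$ and $\tau$ so that $\Phi_a$ and $\Phi_a^*$ are constant up to $o(W)$ on $R$.

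\emph{Case 1: there are times $s$ and $t$, in the $L$ blocks before and the $L$ blocks after the central block respectively, with $w(s),w(t)=o(W)$.} Apply Lemma~\ref{lem:greedy}(c) from the first cut of the window to $s$, from $s$ to a time $\sigma\in[s,t]$, from $\sigma$ to $t$, and from $t$ to the last cut. It follows that $D$ is constant up to $o(W)$ on $[s,t]$. Take $\tau$ from Lemma~\ref{lem:window}(c) and $a=\lceil w(\tau)/2\rceil$. Then $R\subseteq[s,t]$. For $\sigma\in R$, all but $o(W)$ of the symbols alive at $\sigma$ live entirely inside $[s,t]$. Lemma~\ref{lem:compare} and its reflection complete this case.

\medskip
If Case 1 does not occur, then $w=\Omega(W)$ on $L$ consecutive blocks next to the central block. Choose $k\to\infty$ with $k^{k+2}\le L$, and take a run of $k^{k+2}$ of these blocks. Split it into $k$ subruns with equally many blocks. If the minimum of $w$ on some subrun exceeds its minimum on the run by more than $2W/k$, pass to that subrun and repeat. This happens fewer than $k$ times.

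Let $a_0+1$ be the minimum of $w$ on the final run, so $a_0=\Omega(W)$. Choose times $s_1<s_2<\cdots$, one in every other subrun, with $w(s_i)=a_0+o(W)$. Consecutive ones are at least $k$ blocks apart. By Lemma~\ref{lem:sandwich}, neither $\Phi_{a_0}$ nor $-\Phi^*_{a_0}$ decreases by more than $o(W)$ from one of these times to a later one. By Lemma~\ref{lem:compare}, their total increases are $O(W)$. Since $k\to\infty$, there is an $i$ such that both change by $o(W)$ from $s_{i-1}$ to $s_{i+2}$. By Lemma~\ref{lem:sandwich} again, both are constant up to $o(W)$ on $[s_{i-1},s_{i+2}]$. Put $H=[s_i,s_{i+1}]$.

\emph{Case 2: $\max_Hw-a_0=\Omega(W)$.} Take $a=a_0$. Since $w$ changes by one at a time, some $\tau\in H$ has $w(\tau)-a=\Omega(W)$ and $w(\tau)\le2a$. Then $R\subseteq[s_{i-1},s_{i+2}]$, as required.

\emph{Case 3: $w=a_0+o(W)$ throughout $H$.} Suppose that $H$ meets $M$ blocks and that $N$ symbols are born in $H$. Then $M\to\infty$ and $N=O(MW)$. Since $D$ and $w$ vary by $O(W)$, we have $|H|=2N+O(W)$. So the intervals of these $N$ symbols have total measure at least $2a_0N-O(W^2)$. Charging each edge to its later-born symbol shows that their numbers of edges sum to at most $2N(a_0+o(W))+O(W^2)$. Their total slack is therefore $o(MW^2)$.

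Hence there are $20$ consecutive blocks in $H$ such that the symbols born in them have total slack $o(W^2)$. Take $\tau$ in the tenth of these blocks, and put $a=\lceil w(\tau)/2\rceil$. At times $\sigma$ within three blocks of the block of $\tau$, we may replace $P_x$ by $\xi_x$ in $\Phi_a$ and $\Phi_{a_0}$ with error $o(W)$. Thus, by~\eqref{eq:range},
\[
\alpha(\sigma)+\frac1{w(\sigma)}\sum_{x\text{ alive at }\sigma}\xi_x(\sigma)=\mu+o(W),\qquad\text{where }\mu=\Phi_{a_0}(\tau).
\]
Let $Z$ be any $a$-set of symbols alive at $\sigma$. There are $a+o(W)$ other symbols alive. Discard $o(W)$ symbols to equalize the two sizes, and apply~\eqref{eq:count} in both orders. The averages of $\xi_x(\sigma)$ over $Z$ and over the other symbols then differ by at most $a+o(W)$, so
\[
\mu-\frac a2-o(W)\le\alpha(\sigma)+\frac1a\sum_{x\in Z}\xi_x(\sigma)\le\mu+\frac a2+o(W).
\]
For $\sigma\in R$, take $Z=E_\sigma$. The upper estimate gives $\Phi_a(\sigma)\le\mu+a/2+o(W)$. The lower estimate at time $\sigma^-$, together with $P_x(\sigma)\ge\xi_x(\sigma^-)$ and $\alpha(\sigma)\ge\alpha(\sigma^-)+a-o(W)$, gives $\Phi_a(\sigma)\ge\mu+a/2-o(W)$. Slack is invariant under reflection, so the same argument applies to $\Phi_a^*$.
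\end{proof}

Fix these $a$ and $\tau$, and note that $a=\Omega(W)$. For $\sigma\in[\tau^-,\tau^+]$, write $g_v(\sigma)$ for the numbers $g_v$ belonging to $X_\sigma$ and $Y_\sigma$. For $y\in Y_\sigma$, let $r_y(\sigma)$ be the number $r_y$ of Lemma~\ref{lem:switch} for the step $[\sigma,\sigma^+]$. For $x\in X_\sigma$, define $r_x(\sigma)$ by reflection. Let $m_v(J)$ count the endpoints in $J$ of edges at $v$. By these definitions, $g_v(\sigma)\le r_v(\sigma)$ and
\begin{equation}\label{eq:rate}
m_v(J)+g_v(\sigma)\le2|J|+r_v(\sigma)
\quad\text{if}\quad
\begin{cases}
v\in Y_\sigma\text{ and }J=[\sigma,\sigma']\subseteq[\sigma,\sigma^+],\text{ or}\\
v\in X_\sigma\text{ and }J=[\sigma',\sigma]\subseteq[\sigma^-,\sigma].
\end{cases}
\end{equation}

\begin{lemma}\label{lem:rigid}
The following hold uniformly for $\sigma\in[\tau^-,\tau^+]$.
\begin{itemize}
\item[(a)] $\#X_\sigma=\min\{a,w(\sigma)-a\}-o(W)$, and only $o(W)$ symbols live entirely inside $[\sigma,\sigma^+]$.
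\item[(b)] $\sum_{v\in X_\sigma\cup Y_\sigma}r_v(\sigma)=o(W^2)$.
\item[(c)] $\sum_{v\in X_\sigma\cup Y_\sigma}w_v(\sigma)=o(W^2)$.
\end{itemize}
\end{lemma}
\begin{proof}
For the step $[\sigma,\sigma^+]$, each term on the right of~\eqref{eq:step} is $o(W^2)$. This gives (a), and also $\Gamma=o(W^2)$.

Fix $\gamma>0$ and a positive integer $k$. Apply~\eqref{eq:gamma} with $\zeta=2^{-i}\gamma W$, divide by $\zeta$, and sum over $i=1,\dots,k$. The terms $e_x/\zeta$ belonging to one symbol $x$ sum to at most $2$. Hence
\[
k\cdot\#\{y\in Y_\sigma:r_y(\sigma)\ge\gamma W\}\le4W+o(W).
\]
Also $r_y(\sigma)\le g_y(\sigma)+2\slack(y)=O(W)$. Since $k$ and $\gamma$ are arbitrary, $\sum_yr_y(\sigma)=o(W^2)$. Reflection gives the rest of (b).

For (c), the numbers $g_v(\sigma)$ account for all edges except those between $X_\sigma$ and $Y_\sigma$. Let $xy$ be such an edge, alive at $\sigma$. Take $u$ just after its birth and $u'$ just before its death. Then $[u,u']\subseteq[\sigma^-,\sigma^+]$, because $y\notin E_\sigma$ and $x\notin F_\sigma$. Add~\eqref{eq:rate} for $x$ on $[u,\sigma]$ to~\eqref{eq:rate} for $y$ on $[\sigma,u']$, and use~\eqref{eq:cross}. We find that at most $r_x(\sigma)+r_y(\sigma)$ edges at $x$ are born in $(u,\sigma)$.

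Suppose $x$ has $k_x$ edges to $Y_\sigma$ alive at $\sigma$. Summing the last bound over all these edges gives
\[
\sum_{x\in X_\sigma}\binom{k_x}2\le2W\sum_{v\in X_\sigma\cup Y_\sigma}r_v(\sigma)=o(W^3).
\]
By the Cauchy--Schwarz inequality, $\sum_xk_x=o(W^2)$.
\end{proof}

\begin{theorem}\label{thm:system}
There is an absolute constant $\delta>0$ such that every interval system with $n$ symbols has length at most $(2-\delta)n$.
\end{theorem}
\begin{proof}
Otherwise there is a sequence as above. We find an interval on which many edges join two sets whose neighborhoods are almost disjoint, and then contradict (A2).

\emph{Many edges.} Let $b=w(\tau)-a$. By Lemma~\ref{lem:rigid}(a), the sets $X_\tau$ and $Y_\tau$ have $b-o(W)$ members each. Let $X^\circ$ be the last $\lfloor b/3\rfloor$ members of $X_\tau$ to die, and let $Y^\circ$ be the first $\lfloor b/3\rfloor$ members of $Y_\tau$ to be born. All of these symbols are alive at $\tau$, so $\Omega(W^2)$ edges join $X^\circ$ to $Y^\circ$. Each is born before $\tau$ or dies after $\tau$. By reflection, we may assume that at least half are born before $\tau$.

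Let $\rho$ be a time just after the last birth in $Y^\circ$, so $[\rho,\tau]\subseteq[\tau^-,\tau]$. For every time $\sigma\in[\rho,\tau]$ we have $Y^\circ\subseteq Y_\sigma$. Indeed, the $a$ members of $E_\tau$ are alive at $\sigma$ and were born before each $y\in Y^\circ$, while every symbol alive at $\sigma$ that outlives $y$ belongs to $F_\tau$.

Next, let $x\in X^\circ$. A symbol alive at $\rho$ that dies no earlier than $x$ is alive at $\tau$, and it lies in neither $X_\tau\setminus X^\circ$ nor $Y_\tau\setminus Y^\circ$. There are at most $a+b-\frac43b+o(W)<a$ such symbols. Thus $x\in F_\rho$, and so $x\notin X_\rho$. Consequently the edges from $X^\circ$ to $Y^\circ$ born before $\rho$ are counted by the numbers $g_y(\rho)$, and there are $o(W^2)$ of them. Hence $\Omega(W^2)$ edges from $X^\circ$ to $Y^\circ$ are born in $[\rho,\tau]$.

\emph{A short interval.} Fix a small $\eta>0$. The constants in $O$ and $\Omega$ below do not depend on $\eta$. Divide $[\rho,\tau]$ into $O(1/\eta)$ cells, each containing at most $\eta W$ births and deaths of symbols. For a cell $K=[\sigma,\sigma']$, put
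\[
A=X_\sigma\cap X_{\sigma'},\qquad B=Y_\sigma\cap Y_{\sigma'}\supseteq Y^\circ,\qquad Z=X_{\sigma'}\setminus X_\sigma.
\]
At least $a$ symbols are alive throughout $K$. So $F_\sigma$ and $E_{\sigma'}$ are alive throughout $K$, and~\eqref{eq:rate} applies on $K$ to the members of $Y_\sigma$ and of $X_{\sigma'}$. A birth exchanges at most one member of $F$ and leaves $E$ unchanged, and a death does the opposite. Hence $\#Z\le\eta W$, and
\begin{equation}\label{eq:Z}
\sum_{z\in Z}m_z(K)\le2\eta W|K|+o(W^2).
\end{equation}

Consider an edge $xy$ from $X^\circ$ to $Y^\circ$ born in $K$. If $x\notin A$, then the edge is counted by $g_y(\sigma')$ or by~\eqref{eq:Z}. Over all cells, this excludes $O(\eta W^2)+o(W^2)$ edges, and $\Omega(W^2)$ edges remain if $\eta$ is small. Also $\sum_K(|K|+\eta W)=O(W)$. So there is a constant $c>0$, independent of $\eta$, and a cell $K$ in which at least
\begin{equation}\label{eq:many}
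cW(|K|+\eta W)
\end{equation}
edges from $A$ to $B$ are born. Fix this cell.

\emph{Almost disjoint neighborhoods.} Let $\Lambda$ consist of $X_{\sigma'}$ and all symbols that die before $\sigma'$. Call an edge $vz$ meeting $K$ \emph{bad at $v$} if $v\in A$ and $z\in\Lambda$, or if $v\in B$ and $z\notin\Lambda$. The edges bad at $y\in B$ are counted by $g_y(\sigma')$. For an edge $xz$ bad at $x\in A$, there are three possibilities.
\begin{itemize}
\item The symbol $z$ is born after $\sigma$. Then $z\notin E_{\sigma'}$, so $z$ lives entirely inside $K$. There are $o(W)$ such symbols by Lemma~\ref{lem:rigid}(a).
\item The symbol $z$ is alive at $\sigma$ and $z\notin Y_\sigma$. Then $g_x(\sigma)$ counts the edge.
\item We have $z\in Y_\sigma$. Then $z$ is alive at $\sigma'$, so $z\in Z$. The edge is alive at $\sigma'$ or dies in $K$, so it is counted by Lemma~\ref{lem:rigid}(c) or by~\eqref{eq:Z}.
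\end{itemize}
Thus, if $p_v$ edges are bad at $v$, then $\sum_{v\in A\cup B}p_v\le2\eta W|K|+o(W^2)$.

\emph{The contradiction.} Write the number of edges at $v$ meeting $K$ as $|K|+s_v$. This number equals $\frac12(m_v(K)+w_v(\sigma)+w_v(\sigma'))$. So $\sum_{v\in A\cup B}s_v\le o(W^2)$, by~\eqref{eq:rate} and Lemma~\ref{lem:rigid}. Apply Lemma~\ref{lem:trim} with $\theta=\sqrt\eta$ at each of the at most $2W$ symbols of $A\cup B$. The total number of exceptions is at most $20\sqrt\eta\,W|K|+o(W^2)$. If $20\sqrt\eta<c$, this is eventually smaller than~\eqref{eq:many}.

Hence some edge $xy$ with $x\in A$ and $y\in B$ meets $K$ and is an exception at neither end. The interval $J=I(xy)\cap K$ meets fewer than $|J|$ edges bad at $x$, and fewer than $|J|$ edges bad at $y$. By (A2), there are at least $2|J|$ symbols $z$ such that both $xz$ and $yz$ meet $J$. If $z\in\Lambda$, then $xz$ is bad at $x$. Otherwise $yz$ is bad at $y$. This is a contradiction.
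\end{proof}

\section{Tail-almost-linear bounds for polyhedra}\label{sec:tail}

\begin{theorem}\label{thm:main}
There is an absolute constant $\lambda<2$ such that $h_d\le\lambda^d$ for all $d\ge1$. Consequently,
\[
\Delta_u(d,n)\le\lambda^dn\qquad\text{for all }n\ge d\ge1.
\]
In particular, if $\varepsilon>0$ and also $n\ge\lambda^{d/\varepsilon}$, then $\Delta_u(d,n)\le n^{1+\varepsilon}$.
\end{theorem}
\begin{proof}
Take $\delta\le1$ in Theorem~\ref{thm:system}, and put $\lambda=\sqrt{4-2\delta}$. By Lemma~\ref{lem:encode}, $h_d\le2(2-\delta)h_{d-2}=\lambda^2h_{d-2}$ for $d\ge3$. Since $h_1=1\le\lambda$ and $h_2\le2\le\lambda^2$, induction gives $h_d\le\lambda^d$. The diameter bound follows from~\eqref{eq:clf}. Finally, $n\ge\lambda^{d/\varepsilon}$ means that $\lambda^d\le n^\varepsilon$.
\end{proof}

\begin{corollary}
Both diameter bounds of Theorem~\ref{thm:main} hold for $\Delta_b(d,n)$, and for the dual diameter of every pure normal $(d-1)$-dimensional simplicial complex with $n$ vertices.
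\end{corollary}

\section{Concluding remarks}\label{sec:remarks}

Theorem~\ref{thm:main} improves Larman's bound for all $n$ once $d$ exceeds an absolute constant. We expect that tracking the estimates of Section~\ref{sec:extremal} would give an extremely small value of $2-\lambda$, so the theorem offers nothing in small dimensions. The quasipolynomial bounds remain stronger when $\log n=o(d)$, and the theorem does not settle the Polynomial Hirsch Conjecture.

For three-dimensional connected layer families, the proof gives $h_3<4$, whereas H\"ahnle's conjecture (see~\cite{SantosSurvey}) predicts $h_3\le3$. It would be interesting to find the best constant in Theorem~\ref{thm:system}. A bound of $\frac32n$ there would give $h_3\le3$ and $\lambda=\sqrt3$.

\end{document}
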